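# A Short Proof of the Beresnev–Melnikov Upper Bound for Competitive Location and Capacity Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beresnev and Melnikov bounded the Leader's profit in a bilevel model of competitive location and capacity choice with several demand scenarios by the optimum of a mixed-integer program. We give a short self-contained proof of their theorem. Both systems of estimating subsets in this program are described by one condition, and one modification of the Follower's solution establishes that condition. For nonnegative data, the bound is proved for every nonzero location vector extending a given partial solution. An example shows that it can fail for the zero vector.

Keywords: *competitive facility location, bilevel programming, estimating subset, upper bound*

## INTRODUCTION

In the model of Beresnev and Melnikov [3], two firms compete for consumers who rank the possible facility sites. *The Leader* selects sites and capacities before the demand scenario is known. *The Follower* observes both this decision and the scenario, and then selects its own sites. A firm may serve a consumer only from a facility that the consumer prefers to all facilities of the rival. The Leader maximizes its profit in the worst scenario.

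The main theorem of [3] bounds this profit, when some location decisions are fixed, by the optimum of a single-level *estimating problem*. That problem uses two systems of *estimating subsets*. The first concerns individual consumers and goes back to [1, 2]. The second concerns pairs of consumers. The proof in [3] starts from the observation that certain facilities of the Follower are never opened. It then proves a separate lemma for each system, each with its own improving solution, and passes to linear constraints through four corollaries.

The same authors later developed cut generation schemes for related models [4, 7], including an exponential family of valid inequalities [7] and a treatment of uncertain demand [5]. Those papers work with other estimating problems, and we know of no second proof of the theorem of [3]. For general bilevel programs, bounds obtained by testing the follower's solution against local changes are studied in [6, 8].

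The proof below has one lemma, which refers to no distinguished consumer or pair of consumers. It concerns an arbitrary set of the Leader's sites and an arbitrary set of vacant sites, and it uses the optimality of the Follower's solution once. The constraints of the estimating problem are then checked directly. The underlying idea, that an optimal Follower leaves no profitable site vacant, belongs to [1–3]. The idea of going beyond one or two consumers should be credited to the later work [4, 7]. Our contribution is only the shorter derivation. No result of the cited papers is assumed.

Section 1 recalls the model, and Section 2 defines the function to be bounded. Section 3 states the estimating problem and proves the theorem.

## 1. MATHEMATICAL MODEL

We keep the notation of [3].

*Sets.* $I$ is the set of sites, $S$ is the set of scenarios, and $J_s$ is the set of consumers in scenario $s$. All are finite. The sets $J_s$ are pairwise disjoint, and $J$ is their union.

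*Parameters.* Opening site $i$ costs the Leader $f_i$, plus $c_i$ per unit of capacity, and costs the Follower $g_i$. Serving consumer $j$ from $i$ brings the Leader $p_{ij}$ and uses $a_{ij}$ units of its capacity. The same service brings the Follower $q_{ij}$. These costs, incomes, and volumes are nonnegative.

*Variables.* For the Leader, $x_i$ indicates that $i$ is open, $v_i$ is its capacity, and $x_{ij}$ is the share of the demand of $j$ met from $i$. For the Follower, $z_i^s$ indicates that $i$ is open in scenario $s$, and $z_{ij}$ indicates that $i$ is the *supplier* of $j$.

Consumer $j$ ranks the sites by a linear order $\succcurlyeq_j$, where $k\succ_j i$ means that $k$ is strictly better than $i$. For a nonempty $K\subseteq I$, let $\alpha_j(K)$ and $\omega_j(K)$ be its best and worst elements for $j$. Put

$$N_j(i)=\{k\in I\mid k\succ_j i\},\qquad N_j(K)=N_j(\alpha_j(K)).$$

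Thus $N_j(K)$ consists of the sites that $j$ prefers to every site of $K$. The model is

$$\max_{(x_i),(x_{ij}),(v_i)}\Big(-\sum_{i\in I}(f_ix_i+c_iv_i)+\min_{s\in S}\sum_{j\in J_s}\sum_{i\in I}p_{ij}x_{ij}\Big),\tag{1}$$

$$\tilde z_i^s+\sum_{k\mid i\succcurlyeq_j k}x_{kj}\le 1,\qquad i\in I,\ s\in S,\ j\in J_s,\tag{2}$$

$$x_{ij}\le x_i,\qquad i\in I,\ j\in J,\tag{3}$$

$$\sum_{j\in J_s}a_{ij}x_{ij}\le v_i,\qquad i\in I,\ s\in S,\tag{4}$$

$$x_i\in\{0,1\},\quad x_{ij}\in[0,1],\quad v_i\ge0,\qquad i\in I,\ j\in J,\tag{5}$$

$$\widetilde Z=\big((\tilde z_i^s),(\tilde z_{ij})\big)\ \text{ is optimal in the Follower's problem}\tag{6}$$

$$\max_{(z_i^s),(z_{ij})}\sum_{s\in S}\Big(-\sum_{i\in I}g_iz_i^s+\sum_{j\in J_s}\sum_{i\in I}q_{ij}z_{ij}\Big),\tag{7}$$

$$x_i+\sum_{k\mid i\succcurlyeq_j k}z_{kj}\le1,\qquad i\in I,\ j\in J,\tag{8}$$

$$x_i+z_i^s\le1,\qquad i\in I,\ s\in S,\tag{9}$$

$$z_{ij}\le z_i^s,\qquad i\in I,\ s\in S,\ j\in J_s,\tag{10}$$

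$$z_i^s,z_{ij}\in\{0,1\},\qquad i\in I,\ s\in S,\ j\in J_s.\tag{11}$$

Taking $i=\alpha_j(I)$ in (2) gives $\sum_{k\in I}x_{kj}\le1$. The constraints (8) say exactly that each consumer has at most one supplier and prefers it to every facility of the Leader.

## 2. FEASIBLE AND PARTIAL SOLUTIONS

A *feasible solution* is a pair $(X,\widetilde Z)$, with $X=((x_i),(x_{ij}),(v_i))$, that satisfies (2)–(6). For such a pair we write

$$A=\{i\in I\mid x_i=1\},\qquad D_s=\{i\in I\mid \tilde z_i^s=1\}.$$

Let $f(x)$ be the greatest value of the objective (1) over the feasible solutions with location vector $x=(x_i)$. The solutions attaining it are called *optimistic*. By (3), $f(0)=0$.

A *partial solution* is a vector $y\in\{0,1,*\}^I$. Let $I^0(y)$ and $I^1(y)$ be the sets of its coordinates equal to 0 and 1. Let $P(y)$ be the set of $(0,1)$-vectors that agree with $y$ on these coordinates. The aim is to bound $f$ on $P(y)$.

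## 3. UPPER BOUND

Fix a partial solution $y$. For a scenario $s$ and sets $K,N\subseteq I$ with $K\ne\varnothing$, put

$$M=\Big\{i\in I^0(y)\ \Big|\ g_i>\sum_{u\in J_s\mid i\in N_u(K)}q_{iu}\Big\},\qquad C_k=\{u\in J_s\mid k\in N_u(K)\subseteq N\cup M\}.\tag{12}$$

Call the pair $(K,N)$ *admissible in scenario* $s$ if

$$K\cap\big(I^0(y)\cup N\big)=\varnothing\qquad\text{and}\qquad\sum_{u\in C_k}q_{ku}\le g_k\quad\text{for all }k\in N.\tag{13}$$

For $j\in J_s$, and then for $r\in J_s\setminus\{j\}$ and $h\in I_r(y)$, the estimating subsets are

$$I_j(y)=\big\{i\in I\mid \big(I^1(y)\cup\{i\},\,N_j(i)\big)\text{ is admissible in }s\big\},\tag{14}$$

$$I_j^{hr}(y)=\big\{i\in I_j(y)\mid \big(I^1(y)\cup\{i,h\},\,N_j(i)\cup N_r(h)\big)\text{ is admissible in }s\big\}.\tag{15}$$

These are the sets defined by the rules of [3]. Indeed, in (14) the disjointness condition means that $i\notin I^0(y)$ and $I^1(y)\cap N_j(i)=\varnothing$. In (15) it adds that $i\notin N_r(h)$ and $h\notin N_j(i)$. The sets $C_k$ are denoted in [3] by $J(k,i)$ and $J(k,i,h)$, and the sum in (13) by $Q_k$.

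The estimating problem $\mathcal B(y)$, numbered (21)–(30) in [3], has variables $X$ and $T=(t_{ij})$. It maximizes the objective (1), now denoted by $B(X,T)$, subject to (3)–(5), $x\in P(y)$, and

$$0\le t_{ij}\le x_i,\qquad\sum_{k\in I}t_{kj}=1,\qquad x_i+\sum_{k\mid i\succ_j k}t_{kj}\le1,\qquad i\in I,\ j\in J,\tag{16}$$

$$\sum_{k\mid\omega_r(N_j(i))\succcurlyeq_r k}x_{kr}\le1-t_{ij}+\sum_{k\in I_j(y)}t_{kj},\qquad i\in I,\ s\in S,\ j,r\in J_s,\tag{17}$$

$$\sum_{i\in I}x_{ij}+\sum_{i\in I}x_{ir}\le2-t_{hr}+\sum_{i\in I_j^{hr}(y)}t_{ij},\qquad s\in S,\ j,r\in J_s,\ h\in I_r(y).\tag{18}$$

These constraints are imposed where their terms are defined: (17) for $N_j(i)\neq\varnothing$, and (18) for $j\ne r$.

**Lemma.** *Let $(X,\widetilde Z)$ be a feasible solution with $x\in P(y)$, and let $s\in S$. If $\varnothing\neq K\subseteq A$ and $N\cap(A\cup D_s)=\varnothing$, then $(K,N)$ is admissible in $s$.*

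*Proof.* The set $A$ is disjoint from $I^0(y)\cup N$, which gives the first part of (13). Take $k\in N$ and modify $\widetilde Z$ in scenario $s$: close the facilities in $M\cap D_s$ and cancel their assignments, then open $k$ and assign to it all consumers in $C_k$. Since $K\subseteq A$, by (8) the old supplier of any $u\in J_s$, if there is one, lies in $N_u(K)$.

The new solution is feasible. For $u\in C_k$, an old supplier lies in $(N\cup M)\cap D_s=M\cap D_s$ and has been closed, so $k$ is now the only supplier of $u$. Moreover, $N_u(K)\subseteq N\cup M$ contains no site of $A$. Hence $\alpha_u(K)=\alpha_u(A)$, and $k\in N_u(A)$. This gives (8). Constraint (9) holds because $k\notin A$, and (10), (11) hold by construction.

Each closed facility $i$ earned at most $\sum_{u\in J_s\mid i\in N_u(K)}q_{iu}<g_i$, so the closings do not decrease (7). The total change in (7) is therefore at least $\sum_{u\in C_k}q_{ku}-g_k$. As $\widetilde Z$ is optimal, this number is at most zero. □

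**Theorem.** *Let the parameters be nonnegative, and let $(X^*,T^*)$ be optimal in $\mathcal B(y)$. Then $f(x)\le B(X^*,T^*)$ for every nonzero $x\in P(y)$. In particular, if $I^1(y)\neq\varnothing$, then*

$$\max_{x\in P(y)}f(x)\le B(X^*,T^*).\tag{19}$$

*If $I^1(y)=\varnothing$, then (19) holds if and only if $B(X^*,T^*)\ge0$.*

*Proof.* Let $(X,\widetilde Z)$ be any feasible solution with a nonzero $x\in P(y)$. Write $i_j=\alpha_j(A)$, and put $t_{ij}=1$ for $i=i_j$ and $t_{ij}=0$ otherwise. Then (16) holds. The two problems have the same objective, so it suffices to check (17) and (18).

Fix $s$, and call $j\in J_s$ *retained* if $N_j(i_j)\cap D_s=\varnothing$. For retained $j$ and $r$, the Lemma applies to

$$K=I^1(y)\cup\{i_j,i_r\},\qquad N=N_j(i_j)\cup N_r(i_r).$$

Taking first $r=j$ and then $r\ne j$, we obtain

$$i_j\in I_j(y)\ \text{ for retained }j,\qquad i_j\in I_j^{i_rr}(y)\ \text{ for distinct retained }j,r.\tag{20}$$

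In (17), the left side is at most 1. If $i\ne i_j$, or if $j$ is retained, the right side is at least 1 by the choice of $T$ and (20). Otherwise there is $d\in N_j(i)\cap D_s$. Then $d\succcurlyeq_r\omega_r(N_j(i))$, so (2) for the site $d$ and the consumer $r$ makes the left side zero, while the right side is nonnegative.

In (18), each sum on the left is at most 1. A consumer who is not retained prefers some site of $D_s$ to all of $A$, so the corresponding sum is zero by (2) and (3). In that case (18) holds because its right side is at least 1. If both consumers are retained, the right side is at least 2: either $t_{hr}=0$, or $h=i_r$ and the last sum equals 1 by (20).

Thus $(X,T)$ is feasible in $\mathcal B(y)$, and $f(x)\le B(X^*,T^*)$. The remaining assertions follow because $f(0)=0$ and because $0\in P(y)$ exactly when $I^1(y)=\varnothing$. □

Two conditions are left implicit in [3]. The following examples show that neither can be dropped.

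**Remark 1** (the zero vector). The rules of [3] involve $\alpha_j(I^1(y))$, which is defined only for $I^1(y)\neq\varnothing$. Definitions (14) and (15) also make sense for $I^1(y)=\varnothing$, but then (19) can fail. Take one site, one scenario, and one consumer, with $y=(*)$, $f_1=1$, and all other parameters zero. The constraints (16) force $x_1=1$, so $B(X^*,T^*)=-1<f(0)$. By the Theorem, $\max\{0,B(X^*,T^*)\}$ is always a valid bound.

**Remark 2** (the sign of the incomes). Take one scenario, $y=(1,0,*)$, and three consumers with

$$2\succ_1 3\succ_1 1,\qquad 2\succ_2 1\succ_2 3,\qquad 3\succ_3 1\succ_3 2.$$

Let $g_2=g_3=3$, $q_{21}=6$, $q_{22}=-6$, $q_{31}=q_{33}=2$, and $p_{13}=f_3=1$, with all other parameters zero. The best reply to $x=(1,0,0)$ opens site 2 only, so $f(x)=1$. For $K=\{1\}$ and $N=\{3\}$ we have $M=\{2\}$ and $C_3=\{1,3\}$, whence $1\notin I_3(y)$. Thus (17) forces $x_{13}=0$ unless $x_3=1$, and $B(X^*,T^*)=0<f(x)$.

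## CONCLUSION

The bound of [3] follows from a single fact: a nonempty set of the Leader's sites and a set of vacant sites always form an admissible pair. This fact covers both systems of estimating subsets, and its proof needs no preliminary claim about the facilities that the Follower never opens.

The argument applies to every optimal reply of the Follower. For nonnegative data and a nonzero location vector, the bound therefore holds however the Follower breaks ties. To cover the zero vector as well, one takes the maximum of the bound and zero.

## REFERENCES

1. V. L. Beresnev, "On the Competitive Facility Location Problem with a Free Choice of Suppliers," Autom. Remote Control **75** (4), 668–676 (2014).
2. V. L. Beresnev and A. A. Melnikov, "A Capacitated Competitive Facility Location Problem," J. Appl. Indust. Math. **10** (1), 61–68 (2016).
3. V. L. Beresnev and A. A. Melnikov, "An Upper Bound for the Competitive Location and Capacity Choice Problem with Multiple Demand Scenarios," J. Appl. Indust. Math. **11** (4), 472–480 (2017).
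4. V. L. Beresnev and A. A. Melnikov, "Cut Generation Algorithm for the Discrete Competitive Facility Location Problem," Dokl. Math. **97** (3), 254–257 (2018).
5. V. L. Beresnev and A. A. Melnikov, "Upper Bound for the Competitive Facility Location Problem with Demand Uncertainty," Dokl. Math. **108** (3), 438–442 (2023).
6. F. Battista and T. K. Ralphs, "Improving Directions in Mixed Integer Bilevel Linear Optimization," arXiv:2511.03566 (2025).
7. V. Beresnev and A. Melnikov, "Approximation of the Competitive Facility Location Problem with MIPs," Comput. Oper. Res. **104**, 139–148 (2019).
8. X. Shi, O. A. Prokopyev, and T. K. Ralphs, "Mixed Integer Bilevel Optimization with a $k$-Optimal Follower: A Hierarchy of Bounds," Math. Program. Comput. **15** (1), 1–51 (2023).
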